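# Approximation Schemes and Stronger Relaxations for Pilot Power Optimization in WCDMA Networks with Path-Loss Gains

Claude

*Autonomous unpublished manuscript*

**Abstract** – Covering a WCDMA network with minimum total pilot power is NP-hard. Värbrand and Yuan showed that their enhanced formulation of this problem has a stronger LP-relaxation than the direct one. We prove that its worst-case gap for arbitrary gains is exactly $\lceil 1/\gamma_0\rceil$, where $\gamma_0$ is the detection threshold. We then consider gains that lie within a constant factor of a distance-based law in a fixed dimension $d\ge2$. For fixed $\gamma_0$ and $\varepsilon$, we give a polynomial-size relaxation that is never weaker than the enhanced one and is within a factor $1+\varepsilon$ of the optimum. If the orthogonality factor is also fixed, a $(1+\varepsilon)$-approximate solution can be found in time $2^{O(\varepsilon^{1-d})}$ times a polynomial. In the plane, for $\gamma_0<1/18$, this dependence on $\varepsilon$ is optimal under Gap-ETH. When $\gamma_0$ is part of the input, we obtain an approximation scheme for smooth antenna patterns without shadowing, provided that the power limits may be exceeded by a factor $1+\varepsilon$. Without this allowance, no constant factor is achievable unless P = NP.

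## I. Introduction

Every cell of a Wideband Code Division Multiple Access (WCDMA) network broadcasts a pilot signal, and a terminal can use the network only where it detects one. Power spent on pilots is lost to user traffic. A planner therefore wants full coverage at the least total pilot power, and a lower bound that certifies the plan.

Värbrand and Yuan [1] call this problem MPP and prove two propositions about it. The first is that MPP is NP-hard. The second is that the linear programming (LP) relaxation of their enhanced formulation, MPP-CBE, is at least as strong as that of their cell-bin formulation, MPP-CB, and sometimes stronger. They observe a gap below 1% on one network, but prove no bound on the gap.

Solution methods for larger networks are developed in [2] and [3]. To our knowledge, the only worst-case guarantees available for MPP are those inherited from set covering. Approximation schemes exist for the related problem in which each station covers a disk and pays a power of its radius [4], [5], and that problem is NP-hard for exponents above one [6]. These schemes do not apply to MPP, where interference and noise vary between bins and a service area need not be round or even connected.

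In this paper we strengthen both propositions of [1]. For arbitrary gains, we determine the worst-case gap of MPP-CBE, and show that its factor is the best possible approximation ratio under the Unique Games Conjecture. Our main results concern gains within a constant factor of a path-loss law in fixed dimension. For a fixed threshold, the gap of MPP-CBE can still be of order $1/\gamma_0$, whereas a stronger polynomial-size relaxation has gap $1+\varepsilon$. We also give two approximation schemes. One respects all power limits and needs a fixed threshold and orthogonality factor. The other allows any values of these, but needs smooth antenna patterns and slack in the limits.

The new ingredients are two structural facts. Interference forces the service areas to have low density (Lemma 2). For smooth antenna patterns, a small increase in power makes the density independent of the threshold (Lemma 5).

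The remaining tools come from earlier work. Har-Peled and Quanrud [7] give approximation schemes for unweighted covering with low-density objects. Paying for a few variables more than once is the idea behind Dvořák's overlays [8]; see also [9], which gives schemes for monotone minimization problems on sparse graphs. Our relaxation is of Sherali–Adams type [10]. We use shifted dissections [11] with Chan's diagonal shifts [12], and a varying precision inspired by [13]. Lemma 5 uses well-separated pairs [14] and is related to approximate weighted Voronoi diagrams [15].

Section II sets out the model. Section III treats complexity and approximation, and Section IV treats the formulations. Section V gives an example and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Coverage

We use the full-load model of [1], with $m$ cells and $n$ bins. Cell $i$ transmits at total power $P_i>0$, of which $x_i$ goes to the pilot. Let $g_{ij}>0$ be the gain from cell $i$ to bin $j$, $\nu_j>0$ the noise in bin $j$, and $\alpha\in(0,1)$ the orthogonality factor. The carrier-to-interference ratio (CIR) is

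$$\gamma_{ij}=\frac{g_{ij}x_i}{\alpha(P_i-x_i)g_{ij}+\sum_{k\ne i}P_kg_{kj}+\nu_j}.$$

Define the total received power, the *share* of cell $i$ in it, and a constant:

$$T_j=\sum_kP_kg_{kj}+\nu_j,\qquad s_{ij}=\frac{P_ig_{ij}}{T_j},\qquad c=\frac1{1/\gamma_0+\alpha}.$$

Solving $\gamma_{ij}\ge\gamma_0$ for $x_i$ gives $x_i\ge P_{ij}$, where

$$P_{ij}=c\Big(\frac{T_j}{g_{ij}}-(1-\alpha)P_i\Big)=cP_i\Big(\frac1{s_{ij}}-1+\alpha\Big).\tag{1}$$

We say that cell $i$ *covers* bin $j$ if $x_i\ge P_{ij}$.

### B. Propagation

Fix a dimension $d\ge2$ and constants $\beta>0$ and $\Lambda\ge1$. Cell $i$ has a site $\sigma_i\in\mathbb R^d$, and several cells may share a site. The bins lie at distinct points $q_j$, none of which is a site. Put $r_{ij}=\|q_j-\sigma_i\|$. A *path-loss instance* is one in which

$$g_{ij}=a_i\,b_j\,h_{ij}\,\varphi(r_{ij}),\qquad 1\le h_{ij}\le\Lambda.\tag{2}$$

Here $a_i,b_j>0$ are arbitrary, $\varphi$ is positive and nonincreasing, and $r^\beta\varphi(r)$ is nondecreasing. This includes $\varphi(r)=r^{-\beta}$ and multi-slope laws. The factors $h_{ij}$ allow any bounded shadowing and antenna pattern. Total powers, noise levels and the spacing of the sites are unrestricted.

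A path-loss instance is *smooth* if $h_{ij}=H_i\big((q_j-\sigma_i)/r_{ij}\big)$, where each $H_i$ is a $\Lambda$-Lipschitz function from the unit sphere to $[1,\Lambda]$.

Input data, including the bin coordinates, are rational, and $N$ is the input length. Constants in $O(\cdot)$ depend only on $d,\beta,\Lambda$ unless stated otherwise. Throughout, $0<\varepsilon\le1$.

## III. The Optimization Problem

### A. Problem definition

Given limits $P_i^0\le P_i$, MPP asks to minimize $\sum_ix_i$ subject to $0\le x_i\le P_i^0$ and coverage of every bin. We assume feasibility and write $P^*$ for the optimum. Let

$$C_i=\{j:P_{ij}\le P_i^0\},\qquad I_j=\{i:j\in C_i\},\qquad X_i=\{0\}\cup\{P_{ij}:j\in C_i\}.$$

An optimal solution has $x_i\in X_i$ for all $i$. Put $F=1+1/\gamma_0$ and $f=\lceil1/\gamma_0\rceil$. The shares in a bin sum to less than one, so (1) gives

$$s_{ij}\ge1/F\ \text{ for } j\in C_i,\qquad |I_j|\le f<F,\qquad P_{ij}>c\alpha P_i.\tag{3}$$

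### B. Complexity

Gap-ETH [16] asserts that, for some $\eta>0$, no subexponential-time algorithm distinguishes satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates an $\eta$ fraction of the clauses.

**Proposition 1** *Fix $\alpha$.*

*(a) For fixed $\gamma_0<1$ and arbitrary gains, MPP is at least as hard to approximate as vertex cover in $f$-uniform hypergraphs. Hence a factor $f-1-\varepsilon$ is NP-hard for $f\ge3$ [17], and a factor $f-\varepsilon$ is NP-hard under the Unique Games Conjecture [18].*

*(b) Let $d=2$ and $\beta=4$, and fix $\gamma_0<1/18$. MPP is NP-hard even when $g_{ij}=r_{ij}^{-4}$, with bin-dependent noise. For any $\Lambda>1$, Gap-ETH excludes a $(1+\varepsilon)$-approximation for path-loss instances in time $2^{o(1/\varepsilon)}N^{O(1)}$.*

*(c) If $\gamma_0$ is part of the input and $\Lambda>1$, a factor $(1-\varepsilon)\ln n$ is NP-hard even for smooth instances in the plane.*

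**Proof** See Appendix I.

### C. Approximation schemes

**Proposition 2** *Fix $\alpha$ and $\gamma_0$. For path-loss instances, a deterministic algorithm finds a feasible solution of total power at most $(1+\varepsilon)P^*$ in time $2^{O(\varepsilon^{1-d})}N^{O(1)}$. The constant in the exponent of 2 also depends on $\alpha$ and $\gamma_0$.*

**Proof** See Appendices II and III.

In the plane, this matches the lower bound in Proposition 1(b). By part (c), a scheme that is polynomial for all thresholds must relax some constraint, unless P = NP. For smooth instances an arbitrarily small relaxation suffices.

**Proposition 3** *For smooth instances, with $\alpha$ and $\gamma_0$ part of the input, a deterministic algorithm finds in time $N^{O(\varepsilon^{2-3d})}$ powers that cover every bin and satisfy*

$$\sum_ix_i\le(1+\varepsilon)P^*,\qquad x_i\le(1+\varepsilon)P_i^0\ \text{ for all } i.$$

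*If some optimal solution has $x_i\le P_i^0/(1+\varepsilon)$ for all $i$, the same total is achieved within the limits $P_i^0$.*

**Proof** See Appendices II and IV.

The slack can be moved to the threshold. By (1), the powers $x_i/(1+\varepsilon)$ respect the limits, total at most $P^*$, and give every bin a CIR of at least $\gamma'$, where $1/\gamma'=1/\gamma_0+\varepsilon(1/\gamma_0+\alpha)$. For $\gamma_0\le1$ we have $\gamma'\ge\gamma_0/(1+2\varepsilon)$.

## IV. Mathematical Formulations

### A. The enhanced formulation

For cell $i$, order $C_i$ as $j_1,j_2,\dots$ by nondecreasing $P_{ij}$, and set $P_{ij_0}=0$. The LP-relaxation of MPP-CBE [1] is

$$L_{\rm CBE}=\min\sum_i\sum_{l=1}^{|C_i|}(P_{ij_l}-P_{ij_{l-1}})\,y_{ij_l}$$

subject to

$$\sum_{i\in I_j}y_{ij}\ge1\ \text{ for all } j,\qquad 1\ge y_{ij_1}\ge y_{ij_2}\ge\dots\ge0\ \text{ for all } i.\tag{4}$$

**Proposition 4** *Fix $\alpha$ and $\gamma_0$.*

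*(a) For arbitrary gains, $P^*\le fL_{\rm CBE}$, and a solution of total power at most $fL_{\rm CBE}$ can be found in polynomial time. The factor $f$ cannot be reduced.*

*(b) For every $\Lambda>1$ there is a smooth instance in the plane with $f$ cells and $P^*\ge\frac{f+2}4L_{\rm CBE}$.*

**Proof** See Appendix V.

### B. A group formulation

MPP-CBE describes the power of each cell separately. We obtain a stronger formulation by describing small groups of cells jointly. For a set $S$ of cells, let $\Omega_S$ consist of the vectors $\xi\in\prod_{i\in S}X_i$ that cover every bin $j$ with $I_j\subseteq S$. Given $K\ge f$, introduce a variable $z_{S,\xi}$ for each $|S|\le K$ and $\xi\in\Omega_S$.

$$\text{[MPP-G]}\qquad L_K=\min\sum_i\sum_{p\in\Omega_{\{i\}}}p\,z_{\{i\},p}$$

$$\sum_{\xi\in\Omega_S:\ \xi|_{S'}=\xi'}z_{S,\xi}=z_{S',\xi'},\qquad S'\subset S,\ |S|\le K,\ \xi'\in\Omega_{S'},\tag{5}$$

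$$z_\emptyset=1,\qquad z\ge0.$$

Thus each $z_S$ is a probability distribution on $\Omega_S$, and these distributions have consistent marginals. With binary variables, MPP-G is an exact formulation of MPP. Its size is $(m+n)^{O(K)}$, and it uses no coordinates.

**Proposition 5** *For arbitrary gains and $K\ge f$, we have $L_{\rm CBE}\le L_K\le P^*$. Moreover, there is a constant $C=C(d,\beta,\Lambda)$ such that every path-loss instance satisfies*

$$P^*\le(1+\varepsilon)L_K\qquad\text{whenever}\qquad K\ge C\,(1+1/\gamma_0)\,\varepsilon^{1-d}.$$

**Proof** See Appendices II and VI.

MPP-G is exact when $K\ge m$. On the instance of Proposition 4(b), it is therefore stronger than MPP-CBE by a factor of at least $(f+2)/4$.

Proposition 5 also holds, with a larger $d$ and $C$, when distances come from a metric of bounded doubling dimension. By Assouad's theorem [19], the square root of such a metric embeds in a Euclidean space of bounded dimension with bounded distortion. Then (2) holds with $\varphi(r^2)$ in place of $\varphi(r)$, exponent $2\beta$, and a larger $\Lambda$.

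## V. An Example

Take $\alpha=0.6$ and $\gamma_0=0.015$, as in the case study of [1], and let $P_i^0=P_i=1$. Place three cells at $(0,0)$, $(4,0)$ and $(2,4)$, and a bin at the midpoint of each side of this triangle. Use $g_{ij}=r_{ij}^{-4}$ and the noise levels of Lemma 1. Each bin then needs full pilot power from one of its two nearest cells. Hence $P^*=2$ and $L_{\rm CBE}=3/2$, while MPP-G is exact.

For these parameters $f=67$. The worst-case gap of MPP-CBE is thus a factor of 67 for arbitrary gains, and more than 17 for smooth instances in the plane. With the pilot limit of 2 W out of 15 W used in [1], equation (1) allows at most nine cells per bin, and the gap is at most 9.

## VI. Conclusions and Future Research

For arbitrary gains, MPP-CBE has worst-case gap $\lceil1/\gamma_0\rceil$, and no polynomial algorithm achieves a smaller constant ratio if the Unique Games Conjecture holds and P ≠ NP. For path-loss gains and a fixed threshold, interference limits how the service areas overlap, and polynomial-size relaxations come arbitrarily close to the optimum.

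Our constants are large, and we report no computational experiments. A natural next step is to generate only the groups needed for a given network, since the proof of Proposition 5 uses just $O(n/\varepsilon)$ of them. We also leave open whether the exponent in Proposition 3 can be made independent of $\varepsilon$.

## Appendix I
## Proof of Proposition 1

**Lemma 1** *Let $E_1,\dots,E_n$ be nonempty sets of cells. Suppose that, at bin $j$, the cells of $E_j$ have a common gain $G_j$, all other cells have smaller gain, and $\sum_ig_{ij}<FG_j$. Set $P_i=P_i^0=1$ and $\nu_j=FG_j-\sum_ig_{ij}$. Then a power vector within the limits is feasible exactly when the cells with $x_i=1$ meet every $E_j$.*

*Proof:* We have $T_j=FG_j$. By (1), $P_{ij}=c(F-1+\alpha)=1$ for $i\in E_j$, and $P_{ij}>1$ otherwise. ■

*Proof of (a):* Let the $E_j$ be the edges of an $f$-uniform hypergraph on the cells. Set $g_{ij}=1$ for $i\in E_j$ and $g_{ij}=\eta$ otherwise, where $0<\eta<1$ and $f+m\eta<F$. Apply Lemma 1.

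*Proof of (b):* A graph with $n_0$ vertices and maximum degree four has an orthogonal drawing in an $O(n_0)\times O(n_0)$ grid. The drawing is computable in polynomial time and has no crossings if the graph is planar [20]. Scale it by six.

Put a cell at each vertex and, for each edge, a cell at every interior integer point of its path. A crossing thus carries two cells. On each path, replace the cell at distance 3 from one end by two cells at distances $8/3$ and $10/3$. Every edge is now subdivided an even number of times. Two subdivisions raise the vertex cover number by exactly one, so the total increase is a known amount. There are $O(n_0^2)$ cells.

For each edge of the subdivided graph, put a bin $j$ at its midpoint and let $E_j$ be its two ends. Their sites are at distance $r\in\{1/3,1/2\}$ from the bin, and all other sites are farther away. If there are no crossings, let $g_{ij}=r_{ij}^{-4}$. Otherwise, also multiply the gains of the two cells in $E_j$ by a fixed rational number in $(1,\Lambda]$. In both cases these two cells have strictly the largest gain.

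Distinct sites are at least $2/3$ apart, so at most $2(3R+1)^2$ cells lie within distance $R$ of a bin. Hence

$$\sum_i\frac{g_{ij}}{G_j}\le\sum_i\Big(\frac r{r_{ij}}\Big)^4\le\int_r^\infty2(3R+1)^2\,\frac{4r^4}{R^5}\,dR=2(18r^2+8r+1)\le19<F.$$

By Lemma 1, $P^*$ is the vertex cover number of the subdivided graph. Vertex cover is NP-hard in planar graphs of maximum degree three [21], which proves the first claim.

Under Gap-ETH, the linear-size reductions of [22] give an $\eta>0$ such that, for maximum degree four, the vertex cover number cannot be estimated to within $\eta n_0$ in time $2^{o(n_0)}$. Since $P^*=O(n_0^2)$, a $(1+\varepsilon)$-approximation with a suitable $\varepsilon=\Theta(1/n_0)$ gives such an estimate. This proves the second claim.

*Proof of (c):* Given a set covering instance, use a cell for each set and a bin for each element. Let $E_j$ consist of the sets containing element $j$. Put all sites at the origin and the bins at distinct rational points of the unit circle. Choose a rational $\eta>0$ that is at most $\Lambda-1$ and at most the least distance between bins. Define

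$$H_i(u)=1+\max\big(\{0\}\cup\{\eta-\|u-q_j\|:i\in E_j\}\big),\qquad g_{ij}=H_i(q_j).$$

Each $H_i$ is 1-Lipschitz, so the instance is smooth. The gain is $1+\eta$ for $i\in E_j$ and 1 otherwise. Lemma 1 applies whenever $F>m$, in particular for $\gamma_0=1/m$. Finally, set covering is NP-hard to approximate within $(1-\varepsilon)\ln n$ [23]. ■

## Appendix II
## Decomposing the Service Areas

We identify bins with their positions. Sets of bins $A_1,\dots,A_m$ have *density at most $\kappa$* if every closed ball of radius $r\ge0$ meets at most $\kappa$ of the sets whose diameter is at least $r$. The case $r=0$ says that each bin lies in at most $\kappa$ sets.

**Lemma 2** *In a path-loss instance, let $\Phi\ge1$ and suppose that $s_{ij}\ge1/\Phi$ for all $j\in A_i$. Then the sets $A_i$ have density $O(\Phi)$.*

*Proof:* The case $r=0$ holds because the shares in a bin sum to less than one. Let $B$ be a ball with center $o$ and radius $r>0$. Consider the cells $i$ for which $A_i$ meets $B$ and has diameter at least $r$. Put $\omega_i=P_ia_i$.

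Let $Z$ consist of those cells with $\|\sigma_i-o\|\ge2r$, and put $W_i=\omega_i\varphi(\|\sigma_i-o\|)$. For $k\in Z$ and a bin $j\in B$, the ratio $r_{kj}/\|\sigma_k-o\|$ lies in $[1/2,3/2]$. Hence

$$(2/3)^\beta b_jW_k\le P_kg_{kj}\le\Lambda2^\beta b_jW_k.$$

For $i\in Z$, choose $j\in A_i\cap B$. Then

$$\frac1\Phi\le s_{ij}\le\Lambda3^\beta\frac{W_i}{\sum_{k\in Z}W_k}.$$

Summing over $i\in Z$ gives $|Z|\le\Lambda3^\beta\Phi$.

The remaining cells have their sites within $2r$ of $o$. Divide them into $O(1)$ groups, each with sites at most $r/4$ apart. Let $i$ belong to a group $Z'$. Since $A_i$ has diameter at least $r$, it contains a bin $j$ with $r_{ij}\ge r/2$. Then $r_{kj}\le\frac32r_{ij}$ for all $k\in Z'$, so

$$\frac1\Phi\le s_{ij}\le\Lambda(3/2)^\beta\frac{\omega_i}{\sum_{k\in Z'}\omega_k}.$$

Summing over $i\in Z'$ gives $|Z'|\le\Lambda(3/2)^\beta\Phi$. ■

**Lemma 3** *Let $M$ be an odd positive integer. There are $M$ rooted binary trees, each having the bins as leaves and depending only on their positions, with the following property. Let $A_1,\dots,A_m$ have density at most $\kappa$. In each tree one can give every node $v$ a set $D(v)$ of cells, and every cell $i$ a power of two $t_i\in[1,4M)$, such that:*

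1. *At a leaf $j$, $D(j)=\{i:j\in A_i\}$.*
2. *The nodes with $i\in D(v)$ form $\mu_i\le2^d$ connected components. The mean of $\mu_i$ over the trees is at most $1+O(1/M)$.*
3. *For every $v$ and $t\ge1$, only $O(\kappa t^{d-1})$ cells of $D(v)$ have $t_i\le t$. In particular, $|D(v)|=O(\kappa M^{d-1})$.*
4. *For each $i$ and each power of two $t\ge1$, we have $t_i\ge t$ in at most a fraction $8d/t$ of the trees.*

*All of these can be computed in time polynomial in $N$ and $M$.*

*Proof:* Translate the bins into $[0,\Delta)^d$, where $\Delta$ is a power of two. For $k=0,\dots,M-1$, start with the cube $[k\Delta/M-\Delta,\ k\Delta/M+\Delta)^d$. Halve it recursively, taking the coordinates in cyclic order, until each box contains at most one bin. Discard empty boxes and suppress nodes with one child. This gives tree $k$, which has $2n-1$ nodes. An internal node $v$ corresponds to a box $B_v$ whose halving separates its bins. Let $\ell(v)$ be the longest side of $B_v$.

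For a power of two $\ell\le\Delta$, the *$\ell$-grid* of tree $k$ has hyperplanes at the coordinates $k\Delta/M+\ell\mathbb Z$, and its cubes are half-open. For $\ell\ge2\Delta$, its only cube is the starting cube. A set is *cut* by a grid if it meets more than one cube. Since $M$ is odd, for $\ell\le\Delta$ each point of $(\ell/M)\mathbb Z$ is a grid coordinate in exactly one tree. A set of diameter $R$ is therefore cut by the $\ell$-grid in at most a fraction

$$d\,(R/\ell+1/M)\tag{6}$$

of the trees.

Let $R_i$ be the diameter of $A_i$. If $|A_i|\le1$, place $i$ only at the corresponding leaf, if any, and put $t_i=1$. Otherwise, let $\ell_i$ be the power of two in $[MR_i,2MR_i)$. The $\ell_i$-grid divides $A_i$ into at most $2^d$ *pieces*. Put $i\in D(v)$ if $v$ lies on the smallest subtree connecting the leaves of some piece. Property 1 is immediate. By (6), there is more than one piece in at most a fraction $2d/M$ of the trees, which gives property 2.

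Let $v$ be an internal node on the subtree of a piece $A$. We use three facts.

- (F1) We have $\ell(v)\le\ell_i<2MR_i$. Indeed, $v$ is at or below the lowest common ancestor of $A$, whose box lies in a cube of the $\ell_i$-grid.
- (F2) The $\ell(v)/2$-grid cuts $A_i$, because it contains the hyperplane that halves the box of that ancestor.
- (F3) Some bin of $A_i\cap B_v$ is within $R_i$ of the boundary of $B_v$ or of its halving hyperplane. Indeed, $A$ meets $B_v$, and it either has a bin outside $B_v$ or meets both halves.

Define $t_i$ as the least power of two $t\ge1$ such that $\ell(v)\le tR_i$ for all internal nodes with $i\in D(v)$. By (F1), $t_i<4M$.

Suppose that $t_i\ge t\ge2$. Some such node has $\ell(v)>tR_i/2$. By (F2), $A_i$ is cut by the $\ell$-grid, where $\ell$ is the least power of two exceeding $tR_i/4$. By (6), this happens in at most a fraction $d(4/t+1/M)\le8d/t$ of the trees. The case $t=1$ is trivial, so property 4 holds.

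For property 3, a leaf has at most $\kappa$ cells, so let $v$ be internal. A cell $i\in D(v)$ with $t_i\le t$ has $R_i\ge\ell(v)/t$. There are $O(\kappa)$ cells in $D(v)$ with $R_i\ge\ell(v)$, since $O(1)$ balls of radius $\ell(v)$ cover $B_v$.

Now let $r=2^{-h}\ell(v)$ with $h\ge1$, and consider the cells of $D(v)$ with $r\le R_i<2r$. By (F3), their sets meet the part of $B_v$ within $2r$ of one of $2d+1$ hyperplanes. This part is covered by $O(2^{h(d-1)})$ balls of radius $r$, so there are $O(\kappa2^{h(d-1)})$ such cells. Summing over $2^h<2t$ gives $O(\kappa t^{d-1})$, as $d\ge2$.

The recursion has depth polynomial in $N$ and $\log M$, so the construction takes polynomial time. ■

Both algorithms use the same dynamic program on these trees. A *state* is a set of pairs $(i,p)$, each consisting of a cell and a power $p\ge0$. Each node $v$ is given a family $\mathcal S_v$ of states. At a leaf $j$, we retain only states that contain a pair $(i,p)$ with $p\ge P_{ij}$. A *labeling* selects a state $S_v\in\mathcal S_v$ at every node. Its *price* is the sum, over all nodes, of the powers of the pairs that are in $S_v$ but not in the parent's state. All pairs at the root are counted.

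**Lemma 4** *A cheapest labeling can be found in time polynomial in $N$ and the size of the families $\mathcal S_v$. It yields powers that cover every bin and total at most its price. Furthermore, suppose that the sets $A_i$ contain all bins between them, and that $x_i'\ge P_{ij}$ for all $j\in A_i$. Then the states $S_v=\{(i,x_i'):i\in D(v)\}$ satisfy the leaf condition and have price $\sum_i\mu_ix_i'$.*

*Proof:* Write $\pi(S)$ for the sum of the powers in $S$. Put $V(v,S)=0$ at leaves, and otherwise

$$V(v,S)=\sum_{u\text{ child of }v}\ \min_{S'\in\mathcal S_u}\big[\pi(S'\setminus S)+V(u,S')\big].$$

The least price is the minimum of $\pi(S)+V(\text{root},S)$. Give each cell the largest power paired with it in the labeling, or zero if there is none. Every pair that appears is paid for at least once, and the leaf condition gives coverage. The last claim follows from property 1 of Lemma 3, since $(i,x_i')$ is paid for once in each of its $\mu_i$ components. ■

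## Appendix III
## Proof of Proposition 2

*Proof:* In this proof, constants may also depend on $\alpha$ and $\gamma_0$. By (3) and Lemma 2, the sets $A_i=C_i$ have density $O(1)$. Apply Lemma 3 with an odd $M=\Theta(1/\varepsilon)$.

In each tree put $\delta_i=(t_i/4M)^2$. The *levels* of cell $i$ are $P_i^0$ and the multiples of $\delta_ic\alpha P_i$ in $[0,P_i^0]$. There are $O(1/\delta_i)$ of them. The states at $v$ are all assignments of a level to each cell of $D(v)$. Apply Lemma 4 to every tree and return the best solution. It covers all bins and respects the limits.

By property 3, the logarithm of the number of states at a node is at most

$$\sum_{t=2^h<4M}O(t^{d-1})\Big(1+\log\frac{4M}t\Big)=O(M^{d-1}).$$

This gives the running time.

Let $x^*$ be optimal. Round each $x_i^*$ up to the nearest level $x_i'$. A positive $x_i^*$ exceeds $c\alpha P_i$ by (3), so $x_i'\le(1+\delta_i)x_i^*$. Label each node $v$ with $\{(i,x_i'):i\in D(v)\}$. Since $D(j)=I_j$ and $x'$ is feasible, the leaf condition holds. As in Lemma 4, the price is

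$$\sum_i\mu_ix_i'\le\sum_i(\mu_i+2^d\delta_i)x_i^*.$$

By property 4, the mean of $\delta_i$ over the trees is at most

$$\sum_{t=2^h<4M}\frac{8d}t\Big(\frac t{4M}\Big)^2\le\frac{4d}M.$$

Together with property 2, this shows that the mean price is at most $(1+O(1/M))P^*$. For a large enough constant in $M$, some tree has price at most $(1+\varepsilon)P^*$. ■

## Appendix IV
## Proof of Proposition 3

**Lemma 5** *Let $x$ be feasible for a smooth instance, and let $0<\delta\le1/(2\sqrt d)$. There is a partition $A_1,\dots,A_m$ of the bins, of density $O(\delta^{1-2d})$, such that $P_{ij}\le(1+O(\delta))x_i$ for all $j\in A_i$.*

*Proof:* Put $e_i=x_i/c+(1-\alpha)P_i$. By (1), cell $i$ covers bin $j$ exactly when $e_ig_{ij}\ge T_j$. Call $i$ *strong* if $e_i\ge2P_i$, and *weak* otherwise.

Assign every bin covered by a weak cell to one such cell. Its share there is at least $P_i/e_i>1/2$. By Lemma 2, the sets of the weak cells have density $O(1)$. Each remaining bin is covered by a strong cell.

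*The assignment.* Fix a system of half-open dyadic cubes. Two cubes of side $\ell$ are *separated* if their distance is at least $\ell/\delta$. For cell $i$ and bin $j$, take the largest separated pair of equal dyadic cubes containing $\sigma_i$ and $q_j$, respectively. It exists because $r_{ij}>0$. Let $w_{ij}$ be the vector from the first center to the second. The side is at most $\delta r_{ij}$, so

$$\|w_{ij}-(q_j-\sigma_i)\|\le\sqrt d\,\delta\,r_{ij}.$$

Choose a $\delta$-net $U$ of the unit sphere with $|U|=O(\delta^{1-d})$. Let $u_{ij}$ be the point of $U$ nearest to $w_{ij}/\|w_{ij}\|$, with a fixed rule for ties. Define

$$\tilde g_{ij}=a_iH_i(u_{ij})\,\varphi(\|w_{ij}\|).$$

The assumptions on $\varphi$ and $H_i$ give $|\ln(b_j\tilde g_{ij}/g_{ij})|=O(\delta)$. Assign each remaining bin $j$ to the strong cell that maximizes $e_i\tilde g_{ij}$, taking the smallest index in a tie.

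*The power.* Some strong cell $k$ has $e_kg_{kj}\ge T_j$. The chosen cell $i$ therefore has $T_j/g_{ij}\le(1+O(\delta))e_i$. Since $i$ is strong, $x_i/c\ge e_i-P_i\ge e_i/2$. By (1),

$$P_{ij}\le x_i+O(\delta)\,ce_i\le(1+O(\delta))x_i.$$

*The density.* Call a point *far* from a dyadic cube $Q$ if the dyadic cube of the same size containing it is separated from $Q$. We make two observations.

- (A) At most one strong cell whose site is far from $Q$ receives a bin in $Q$. For such a cell, the largest separated pair has side at least that of $Q$, and is the same for all bins in $Q$. Hence $e_i\tilde g_{ij}$ is the same for all these bins, and only the best such cell can win.
- (B) At most $|U|$ strong cells with sites in $Q$ receive a bin far from $Q$. For such a bin $j$, the vector $w_{ij}$ is the same for all cells in $Q$. Their ranking is therefore that of $e_ia_iH_i(u)$ for one $u\in U$, and each $u$ has one best cell.

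Let $B$ be a ball of radius $r>0$, and let $2B$ be the concentric ball of radius $2r$. Choose a power of two $\ell\in(\delta r/8,\delta r/4]$. Two points at distance at least $r/2$ lie in separated cubes of side $\ell$, because

$$r/2-2\sqrt d\,\ell\ge r/4\ge\ell/\delta.$$

The ball $2B$ meets $O(\delta^{-d})$ cubes of this side.

Consider a strong cell $i$ for which $A_i$ meets $B$ and has diameter at least $r$. If $\sigma_i\notin2B$, its site is far from the cube containing one of its bins in $B$. By (A), there are $O(\delta^{-d})$ such cells. If $\sigma_i\in2B$, it has a bin at distance at least $r/2$, and this bin is far from the cube containing $\sigma_i$. By (B), there are $O(\delta^{-d}|U|)=O(\delta^{1-2d})$ such cells.

The case $r=0$ is trivial for a partition. Adding the weak cells completes the proof. ■

*Proof of Proposition 3:* Apply Lemma 5 to an optimal solution $x^*$, and put $x_i'=\max_{j\in A_i}P_{ij}$, with $x_i'=0$ for empty $A_i$. Choose $\delta=\Theta(\varepsilon)$ so that $x_i'\le(1+\varepsilon/3)x_i^*$. Apply Lemma 3 to this partition, with an odd $M=\Theta(1/\varepsilon)$ such that every $\mu_i$ has mean at most $1+\varepsilon/3$. Every $D(v)$ then has at most

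$$K=O(\delta^{1-2d}M^{d-1})=O(\varepsilon^{2-3d})$$

cells.

The algorithm does not know the partition, but the trees do not depend on it. It takes as states all sets of at most $K$ pairs $(i,P_{ij})$ with $P_{ij}\le(1+\varepsilon)P_i^0$. There are at most $(mn+1)^K$ of them. It applies Lemma 4 to each tree and returns the best solution.

The labeling $\{(i,x_i'):i\in D(v)\}$ is among those searched. Its mean price is at most $(1+\varepsilon/3)^2P^*\le(1+\varepsilon)P^*$.

If $x_i^*\le P_i^0/(1+\varepsilon)$ for all $i$, then $x_i'\le P_i^0$. The same argument then applies with the pairs restricted to $P_{ij}\le P_i^0$. ■

## Appendix V
## Proof of Proposition 4

*Proof:* We use threshold rounding, as in [24]. Given an optimal $y$, let $x_i$ be the largest $P_{ij}$ with $y_{ij}\ge1/f$, or zero if there is none. By (3) and (4), every bin is covered. If $x_i=P_{ij_l}$, then $y_{ij_1},\dots,y_{ij_l}$ are all at least $1/f$. Cell $i$ thus contributes at least $x_i/f$ to $L_{\rm CBE}$, which proves the upper bound.

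For the lower bounds, let the sets $E_j$ in Lemma 1 be all $k$-subsets of the $m$ cells. Then $P^*=m-k+1$. Setting every $y_{ij}=1/k$ gives $L_{\rm CBE}\le m/k$, so the ratio is at least $k(m-k+1)/m$.

With $k=f$ and the gains from the proof of Proposition 1(a), this ratio tends to $f$ as $m\to\infty$. With $m=f<F$, we may instead use the smooth gains from the proof of Proposition 1(c). Taking $k=\lceil f/2\rceil$ gives a ratio of at least $(f+2)/4$. ■

## Appendix VI
## Proof of Proposition 5

*Proof:* Point masses on the restrictions of an optimal solution satisfy (5), so $L_K\le P^*$.

Let $z$ be optimal for MPP-G, and let $\bar x_i$ be the mean of the distribution $z_{\{i\}}$. Thus $L_K=\sum_i\bar x_i$. For $j\in C_i$, let $y_{ij}$ be the probability under $z_{\{i\}}$ that the power is at least $P_{ij}$. These values satisfy the ordering constraints in (4), and cell $i$ contributes exactly $\bar x_i$ to the objective of MPP-CBE.

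Since $|I_j|\le f\le K$, the distribution $z_{I_j}$ is defined, and all its outcomes cover bin $j$. The union bound gives $\sum_{i\in I_j}y_{ij}\ge1$. Hence $L_{\rm CBE}\le L_K$.

Now consider a path-loss instance. By (3) and Lemma 2, the sets $A_i=C_i$ have density $O(F)$. Apply Lemma 3 with an odd $M=\Theta(1/\varepsilon)$ such that every $\mu_i$ has mean at most $1+\varepsilon$. For a suitable constant $C\ge1$, every $D(v)$ has at most $CF\varepsilon^{1-d}\le K$ cells.

Choose one of the trees uniformly at random. At the root, draw a vector from $z_{D(\text{root})}$. At a child $v$ of a node $u$, draw a vector from $z_{D(v)}$, conditioned to agree with the vector at $u$ on $D(u)\cap D(v)$. By (5) and induction, the conditioning is almost surely well defined, and the vector at $v$ has distribution $z_{D(v)}$.

On each of its $\mu_i$ components, cell $i$ receives a single power, and this power has mean $\bar x_i$. Let $x_i$ be the largest of these powers, or zero if $\mu_i=0$. Then $x_i\in X_i$, so the limits hold. At leaf $j$ we have $D(j)=I_j$, so the vector drawn there covers bin $j$. Hence $x$ is feasible. Bounding each maximum by the corresponding sum gives

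$$P^*\le\mathbb E\sum_ix_i\le\sum_i\mathbb E[\mu_i]\,\bar x_i\le(1+\varepsilon)L_K.\qquad■$$
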